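# Proximal stopping rules for logistic regression and SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic solvers for linear classification with regularization parameter $\lambda$ process about $N=1/(\lambda\epsilon)$ examples to guarantee an $\epsilon$-accurate solution. When the optimal parameter vector is short, that accuracy can be reached much sooner, but the solver does not know that the vector is short. We ask how early a solver that must be correct on every dataset can stop on the datasets whose optimum has bounded norm.

The answer depends on the loss. For logistic regression with small $\lambda$, we give a solver that stops after $\tilde O(N^{2/3})$ examples, and we show that $\Omega(N^{2/3})$ are necessary. The guarantee holds in any dimension and assumes only that the examples are bounded. For SVMs, every correct solver needs $\Omega(N/\log N)$ examples on some dataset whose optimum has norm 2. Our main tool estimates the progress that a proximal step would make, without computing that step accurately.

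## 1. Introduction

Logistic regression and the linear SVM both minimize an objective of the form

$$f(w)=\frac{\lambda}{2}\|w\|^2+\mathbb E\,\ell(w^\mathsf Tz),\tag{1}$$

where $z=yx$ is a random training example multiplied by its label, and $\|z\|\le1$. Stochastic subgradient methods such as Pegasos (Shalev-Shwartz et al., 2007) reach accuracy $\epsilon$ after $\tilde O(N)$ examples, where $N:=1/(\lambda\epsilon)$. This count allows for a minimizer $w^*$ of norm about $1/\sqrt\lambda$. Given a bound $\|w^*\|\le R$, only $O(R^2/\epsilon^2)$ examples are needed, however small $\lambda$ is.

The difference can be enormous. Do et al. (2009) report a dataset with $1/\sqrt\lambda\approx3\times10^5$ and $\|w^*\|\approx13$. They propose an *optimistic* solver, which guesses a small $R$, enlarges it when the iterates approach it, and otherwise declares convergence. Its iterates improve quickly in their experiments, which use a fixed number of passes. Its stopping rule, however, never fires early. A phase of their Algorithm 3 can finish only when $R>\sqrt{2\epsilon/\lambda}$, and on unit-norm data the prescribed length of such a phase is at least $N$.

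In this paper, we ask whether any solver can turn a small $\|w^*\|$ into an early stop while remaining correct when $\|w^*\|$ is large. For $\|w^*\|\le2$, small $\epsilon$, $\lambda\ll\epsilon^2$ and constant confidence, we determine the number of examples required up to logarithmic factors:

| Loss | Norm bound is promised | Solver must also be correct without the promise |
|---|---|---|
| Logistic | $O(1/\epsilon^2)$ | $\tilde\Theta(N^{2/3})$ |
| Hinge | $O(1/\epsilon^2)$ | $\tilde\Theta(N)$ |

For logistic regression at fixed accuracy, the saving persists as long as $\|w^*\|$ is below $1/\sqrt\lambda$ by a polylogarithmic factor. For SVMs, the obstruction comes from examples on the margin, and we obtain a polynomial saving when such examples are rare. All proofs are in the Appendix.

## 2. Preliminaries

The distribution of $z$ is an arbitrary finitely supported distribution on the unit ball of $\mathbb R^d$, that is, a weighted training set. Our upper bounds depend on neither $d$ nor the size of the support. The loss is the *logistic loss* $\ell(m)=\log(1+e^{-m})$ or the *hinge loss* $\ell(m)=(1-m)_+$. We write $\alpha(m):=-\ell'(m)\in[0,1]$, using the right derivative, and $\operatorname{gap}(w):=f(w)-f(w^*)$. We assume $\lambda,\epsilon\in(0,1]$. Since $f(w^*)\le f(0)\le1$, we have $\|w^*\|\le\sqrt{2/\lambda}$. The optimality condition also gives $\lambda\|w^*\|\le1$.

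A solver receives $\lambda$, $\epsilon$ and $\delta\in(0,1/10]$, and draws independent examples. It is *sound* if, for every distribution, the probability that it returns a $w$ with $\operatorname{gap}(w)>\epsilon$ is at most $\delta$. Its *cost* on a distribution is the expected number of examples it draws. The notation $\tilde O$ hides factors polylogarithmic in $N$ and $1/\delta$.

## 3. Proximal stopping rules

The usual certificate of accuracy is $\|\nabla f(w)\|^2\le2\lambda\epsilon$. Even for $z\in\{-1,1\}$, checking it amounts to estimating the bias of a coin to within $N^{-1/2}$, which takes order $N$ examples. We instead measure how much a proximal step from $w$ could gain.

### 3.1. Proximal gap bounds

Fix $w$. For an example $z$, let $m=w^\mathsf Tz$ and $\alpha=\alpha(m)$, and define $D(a):=\ell(m+a)-\ell(m)+\alpha a$. With $g:=\mathbb E[\alpha z]-\lambda w$, we have

$$f(w)-f(w+v)=g^\mathsf Tv-\mathbb E\,D(v^\mathsf Tz)-\frac\lambda2\|v\|^2.\tag{2}$$

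We alter the curvature of this expression in two ways. First, we add a proximal term, which raises $\lambda$ to some $\mu\ge\lambda$. Second, we make each loss exactly quadratic in a window of half-width $\kappa\in(0,1/2]$ around its current margin. Define $\psi$ by $\psi(0)=0$ and

$$\psi'(a):=\begin{cases}2\alpha a,&|a|\le\kappa,\\ \operatorname{sgn}(a)\max\{2\alpha\kappa,\,|D'(a)|\},&|a|>\kappa.\end{cases}$$

Like $D$, the function $\psi$ depends on $z$. It is convex, nonnegative and 1-Lipschitz, and it equals $\alpha a^2$ on $[-\kappa,\kappa]$. The *proximal gap* at $w$ is

$$\Delta:=\max_v\Big\{g^\mathsf Tv-\mathbb E\,\psi(v^\mathsf Tz)-\frac\mu2\|v\|^2\Big\}.\tag{3}$$

A small proximal gap certifies accuracy:

**Lemma 1.** *(a) For either loss, $\Delta\ge\frac\lambda\mu\big((1-2\kappa)\operatorname{gap}(w)-4\kappa\big)$.*

*(b) For the logistic loss, if $\|w\|\le R$, $\kappa\le e^{-R}/16$ and $\mu\ge\lambda/\kappa$, then $\Delta\ge\frac\lambda\mu\operatorname{gap}(w)$.*

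The two losses differ in the converse direction:

**Lemma 2.** *For the logistic loss, $\Delta\le\operatorname{gap}(w)$. For the hinge loss and any $t\in(0,\kappa]$,*

$$\Delta\le\kappa\Big(\Pr\big[|1-w^\mathsf Tz|<t\big]+\frac{\operatorname{gap}(w)}t\Big).$$

### 3.2. Estimating the proximal gap

Lemma 1 loses a factor $\lambda/\mu$, so we want $\mu$ small. With $n$ examples, we will take $\mu$ close to $1/n$. The empirical version of (3) can then overestimate $\Delta$ by about $1/(\mu n)$, which is nearly constant, while we need accuracy $n^{-1/2}$.

The quadratic window lets us remove this bias. With high probability, sampling noise alone moves no sampled margin out of its window. Its contribution to the maximum is then exactly a quadratic form, which Algorithm 1 cancels using the difference of two independent gradient estimates.

> **Algorithm 1** Proximal gap estimate
>
> **input** $w,\ n,\ \kappa,\ \mu$
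>
> 1. Draw three batches of $n$ examples. Let $\hat{\mathbb E}$ denote the average over the third.
> 2. For $i=1,2$, set $g_i\leftarrow(\text{average of }\alpha z\text{ over batch }i)-\lambda w$.
> 3. Set $B\leftarrow\big(\hat{\mathbb E}[2\alpha zz^\mathsf T]+\mu I\big)^{-1}$.
> 4. Set $\Phi\leftarrow\max_v\big\{\tfrac12(g_1+g_2)^\mathsf Tv-\hat{\mathbb E}\,\psi(v^\mathsf Tz)-\tfrac\mu2\|v\|^2\big\}$.
>
> **return** $\hat\Delta=\Phi-\tfrac18(g_1-g_2)^\mathsf TB(g_1-g_2)$

Step 4 is a strongly concave problem in the span of $n+1$ vectors. The algorithm uses only inner products, so it also applies with kernels.

**Theorem 1.** *There is an absolute constant $C\ge4$ with the following property. For either loss and any $w$, if $n\ge C$ and $\mu n\kappa^2\ge C\log n$, then with probability at least $0.9$,*

$$\frac\Delta4-\frac1{\sqrt n}\;\le\;\hat\Delta\;\le\;2\Delta+\frac1{\sqrt n}.$$

### 3.3. A sound optimistic strategy

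As in Do et al. (2009), we try geometrically increasing radii. Algorithm 2 accepts a candidate when its estimated proximal gap is small.

> **Algorithm 2** Optimistic solver with a proximal stopping rule
>
> **for** $j=\lceil\log_2C\rceil,\lceil\log_2C\rceil+1,\dots$ and, within each phase $j$, **for** $R=1,2,4,\dots,2^{j-1}$:
>
> 1. Set $n\leftarrow2^j$. Starting from $0$, take $n$ stochastic subgradient steps of size $R/(3\sqrt n)$, projected onto the ball of radius $R$. Let $w$ be the average iterate.
> 2. Set $\kappa\leftarrow\max\{\epsilon,e^{-R}\}/16$ for the logistic loss, or $\kappa\leftarrow\epsilon/16$ for the hinge loss.
> 3. Set $\mu\leftarrow\max\{\lambda/\kappa,\ C\log n/(\kappa^2n)\}$ and $\theta\leftarrow\lambda\epsilon/(16\mu)$.
> 4. If $\theta\ge2/\sqrt n$, run Algorithm 1 independently $\lceil4\log(2j^3/\delta)\rceil$ times on fresh examples. If more than half of the estimates are at most $\theta$, **return** $w$.

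**Theorem 2.** *Algorithm 2 is sound for both losses.*

One can abandon the loop after $N$ examples and run Pegasos instead. This retains the usual worst-case guarantee, at the price of doubling $\delta$.

### 3.4. Application: Logistic regression

Once $R\ge\|w^*\|$, the candidate has gap $O(R/\sqrt n)$, while the threshold $\theta$ grows roughly like $n/N$. The two meet near $n=(RN)^{2/3}$.

**Theorem 3.** *Let $R$ be the smallest power of two with $R\ge\max\{1,\|w^*\|\}$, and let $\kappa=\max\{\epsilon,e^{-R}\}/16$. For the logistic loss, Algorithm 2 has cost*

$$\tilde O\bigg(\frac{R^2}{\kappa^2\epsilon^2}+\Big(\frac{RN}{\kappa^2}\Big)^{2/3}\bigg).$$

The bound $\kappa\ge e^{-R}/16$ gives the first corollary below. The bounds $\kappa\ge\epsilon/16$ and $R=O(1/\sqrt\lambda)$ give the second.

**Corollary 1.** *If $\|w^*\|=O(1)$ and $\lambda\le\epsilon^2$, the cost is $\tilde O(N^{2/3})$.*

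**Corollary 2.** *For fixed $\epsilon$, the cost is $\tilde O\big(((1+\|w^*\|)/\lambda)^{2/3}\big)$ on every distribution.*

### 3.5. Application: Linear SVMs

For the hinge loss, Lemma 2 also charges for examples near the margin. If there are few of these, the solver again stops early.

**Proposition 1.** *Fix $\epsilon$, $\rho>0$ and a power of two $R\ge1$, and let $\lambda\to0$. Suppose that $\|w^*\|\le R$, and that $\Pr[|1-w^\mathsf Tz|<\lambda^{1/5}]\le\rho\lambda^{1/5}$ whenever $\|w\|\le R$. Then, for the hinge loss, Algorithm 2 has cost $\tilde O(\lambda^{-4/5})$.*

The solver is not told that these conditions hold, and it remains sound when they fail.

## 4. Lower bounds for stopping

The exponent in Corollary 1 cannot be improved, even when the solver starts at the exact optimum.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for $\epsilon\le1/32$ and $\lambda\le c\epsilon^2$, every sound logistic regression solver has cost at least $cN^{2/3}$ on some distribution with $w^*=0$.*

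Informally, certifying that $w=0$ is accurate includes verifying that the two classes have nearly the same distribution over about $1/\lambda$ features. This is the closeness testing problem, whose complexity was determined by Chan et al. (2014).

For SVMs, a norm bound alone saves at most a logarithmic factor.

**Theorem 5.** *There is an absolute constant $c>0$ such that, for $\lambda,\epsilon\le c$, every sound SVM solver has cost at least $cN/\log N$ on some distribution with $\|w^*\|=2$.*

The difference comes from the dual. At the optimum, $\lambda w^*=\mathbb E[\alpha^*z]$ for some weights $\alpha^*(z)\in[0,1]$. For the logistic loss, $w^*$ determines these weights. For the hinge loss, an example on the margin may take any weight in $[0,1]$, so a simple primal solution can require a complicated dual certificate. In our construction, such a certificate exists when each of about $N$ features is frequent enough. We show that this is hard to check by the moment matching method developed for support size estimation (Valiant & Valiant, 2011; Wu & Yang, 2019).

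## 5. Discussion

Adding temporary curvature to speed up online learning is due to Bartlett et al. (2008), and its proximal, optimistic form to Do et al. (2009). Here, added curvature serves to decide when to stop. Our requirement of correctness everywhere and speed on favorable inputs resembles testable learning (Rubinfeld & Vasilyan, 2023). Certified stopping rules for stochastic gradient methods are given by Lan et al. (2012), Aolaritei & Jordan (2025) and Aolaritei et al. (2026). They cover general objectives and rely on a known diameter or strong convexity constant. To our knowledge, none guarantees stopping on (1) after $o(1/\lambda)$ examples when the gradient noise has constant size.

Kong & Valiant (2018) showed that the optimal error can sometimes be estimated with fewer examples than learning requires. Their classification results assume Gaussian features and a correct logistic model. In contrast, distribution-free testing of halfspaces from samples is as hard as learning them (Chen et al., 2026). Our results place the two standard convex losses on opposite sides of this divide.

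Algorithm 1 borrows the cancellation of quadratic noise from Chan et al. (2014). Its whitening by a separate sample follows Diakonikolas & Kane (2016) and Hagrass et al. (2024). The new element is a penalty that is quadratic only inside a window and follows the true loss outside it. This makes Lemma 1 valid for competitors that move a few margins very far.

Several questions remain. Our bounds differ by logarithmic factors, and we have not shown that the dependence on $\|w^*\|$ in Theorem 3 or the exponent $4/5$ in Proposition 1 is optimal. The results count sampled examples, so they matter when the training set is large or arrives as a stream. We have not optimized constants or run experiments.

## Appendix: Proofs

### A.1. Proof of Lemma 1

Let $u=w^*-w$ and $s=\lambda/\mu\le1$. Taking $v=su$ in (3) and using (2) gives

$$\Delta\ge s\Big(\operatorname{gap}(w)-\mathbb E\big[s^{-1}\psi(su^\mathsf Tz)-D(u^\mathsf Tz)\big]\Big).\tag{4}$$

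(a) Since $D'(t)=\alpha-\alpha(m+t)$ and $2\kappa\le1$, we have $2\kappa\alpha\le|D'(t)|+2\kappa\,\alpha(m+t)$. Hence $|\psi'(t)|\le|D'(t)|+2\kappa\,\alpha(m+t)$. By convexity and integration,

$$s^{-1}\psi(sa)\le\psi(a)\le D(a)+2\kappa\,|\ell(m+a)-\ell(m)|.$$

The expectation in (4) is therefore at most $2\kappa(f(w)+f(w^*))\le2\kappa(\operatorname{gap}(w)+2)$.

(b) The logistic loss satisfies $\ell''(m)=\alpha(1-\alpha)$ and $|\ell'''|\le\ell''$ (Bach, 2010), so

$$e^{-|t|}\ell''(m)\le\ell''(m+t)\le e^{|t|}\ell''(m).\tag{5}$$

Since $|m|\le R$, we have $1-\alpha\ge e^{-R}/2$. Thus

$$|D'(t)|\ge\tfrac12\alpha e^{-R}(1-e^{-|t|})\ge2\alpha\kappa\min\{|t|,1\}.$$

Also $|D'(t)|\ge|D'(\kappa t)|$. Together these give $|\psi'(\kappa t)|\le|D'(t)|$, and hence $\psi(\kappa a)\le\kappa D(a)$. As $s\le\kappa$, convexity yields $s^{-1}\psi(sa)\le D(a)$, and (4) completes the proof. ∎

### A.2. Proof of Lemma 2

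For the logistic loss, (5) gives $|D'(t)|\le2\alpha|t|$ when $|t|\le1/2$. Thus $\psi\ge D$ everywhere. Comparing (3) with (2) gives $\Delta\le\operatorname{gap}(w)$.

For the hinge loss, put $r=|1-m|$. Then $D(a)=(a'-r)_+$, where $a'=a$ if $m<1$ and $a'=-a$ otherwise. By the definition of $\psi$,

$$\psi(a)\ge(a'-\max\{r,\kappa\})_+,\qquad\text{while}\qquad\frac\kappa tD\Big(\frac{ta}\kappa\Big)=\Big(a'-\frac{\kappa r}t\Big)_+.$$

If $r\ge t$, then $\kappa r/t\ge\max\{r,\kappa\}$. If $r<t$, then $\max\{r,\kappa\}=\kappa$. In both cases,

$$\psi(a)\ge\frac\kappa tD\Big(\frac{ta}\kappa\Big)-\kappa\mathbf 1\{r<t\}.$$

Insert this in (3), substitute $v'=tv/\kappa$, and apply (2), using $\mu\kappa/t\ge\lambda$. ∎

### A.3. Proof of Theorem 1

Put $L=\mu n\kappa^2$ and $H=\mathbb E[2\alpha zz^\mathsf T]$. Let

$$\xi_i=g_i-g,\qquad\xi=\tfrac12(\xi_1+\xi_2),\qquad v_0=B\xi,\qquad a=v_0^\mathsf Tz.$$

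**Step 1: Two likely events.** Let $\mathcal E_1$ be the event $H+\mu I\preceq2B^{-1}$. It depends only on the third batch, and it always holds if $\mu\ge2$.

For $\mu<2$, we use Theorem 7.7.1 of Tropp (2015). It states that if $X_i$ are independent centered symmetric matrices with $\lambda_{\max}(X_i)\le K$ and $\sum_i\mathbb EX_i^2\preceq V$, then for $t\ge\|V\|^{1/2}+K/3$,

$$\Pr\Big[\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big]\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Kt/3}\Big).$$

Let $y=\sqrt{2\alpha}\,(H+\mu I)^{-1/2}z$ and $M=\mathbb E\,yy^\mathsf T\preceq I$. Note that $\|y\|^2\le2/\mu$. Apply the theorem to the third batch with $X_i=(M-y_iy_i^\mathsf T)/n$, $K=1/n$, $t=1/2$ and $V=2M'/(\mu n)$, where $M'$ is $M$ with one top eigenvalue raised to $1$. This gives

$$\Pr[\mathcal E_1^c]\le4(1+2/\mu)e^{-\mu n/19}\le12n^{1-C/19}.$$

Condition on a third batch satisfying $\mathcal E_1$. Since $\alpha^2\le\alpha$,

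$$\operatorname{Cov}\xi_i\preceq\frac H{2n}\preceq\frac{B^{-1}}n,\qquad\operatorname{Cov}v_0\preceq\frac Bn\preceq\frac I{\mu n}.\tag{6}$$

For each $z$ in the third batch, $a$ is a sum of independent centered terms bounded by $1/(\mu n)$, with total variance at most $1/(\mu n)$. Let $\mathcal E_2$ be the event that $|a|\le\kappa/2$ throughout the third batch. By Bernstein's inequality, its conditional failure probability is at most $2ne^{-L/9}\le2n^{1-C/9}$.

**Step 2: The population maximizer.** Let $u$ attain (3), and put $b=u^\mathsf Tz$. By optimality, there are subgradients $\beta=\beta(z)\in\partial\psi(b)$ with $g=\mathbb E[\beta z]+\mu u$. Define

$$h:=\beta b-\psi(b)=\sup_t\{\beta t-\psi(t)\}\ge0,\qquad J:=\mathbf 1\{|b|>\kappa/2\}.$$

Then $\Delta=\mathbb Eh+\frac\mu2\|u\|^2$. If $J=0$, we have $\beta=2\alpha b$ and $h=\alpha b^2$. If $J=1$, we have $|\beta|\ge\alpha\kappa$, and taking $t=\pm\kappa/2$ gives $h\ge\kappa|\beta|/4$. Since $|\beta|\le1$, it follows that

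$$\|u\|^2\le\frac{2\Delta}\mu,\qquad\mathbb E\beta^2\le\frac{4\Delta}\kappa,\qquad\mathbb E[J|\beta|]\le\frac{4\Delta}\kappa,\qquad\mathbb E[J\alpha]\le\frac{4\Delta}{\kappa^2}.\tag{7}$$

**Step 3: Cancelling the noise.** Assume $\mathcal E_2$. For $z$ in the third batch, $\psi(a)=\alpha a^2$. Define $\phi(t):=\psi(a+t)-\alpha a^2-2\alpha at$. This function is convex and equals $\alpha t^2$ for $|t|\le\kappa/2$. The definition of $v_0$ gives

$$\xi=\hat{\mathbb E}[2\alpha az]+\mu v_0,\qquad\hat{\mathbb E}[\alpha a^2]+\tfrac\mu2\|v_0\|^2=\tfrac12\xi^\mathsf TB\xi.$$

Substituting $v=v_0+x$ in step 4 of Algorithm 1, we obtain $\Phi=\frac12\xi^\mathsf TB\xi+g^\mathsf Tv_0+\Gamma$, where

$$\Gamma:=\max_x\Big\{g^\mathsf Tx-\hat{\mathbb E}\,\phi(x^\mathsf Tz)-\frac\mu2\|x\|^2\Big\}.$$

Since $g_1-g_2=\xi_1-\xi_2$,

$$\hat\Delta=\Gamma+g^\mathsf Tv_0+\tfrac12\xi_1^\mathsf TB\xi_2.\tag{8}$$

**Step 4: Comparing $\Gamma$ with $\Delta$.** Continue to assume $\mathcal E_2$. Let

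$$r=\hat{\mathbb E}[2J\alpha az],\qquad e=(\mathbb E-\hat{\mathbb E})[\beta z],\qquad Y=(\|r\|^2+\|e\|^2)/\mu.$$

For a lower bound, take $x=u/2$. If $J=0$, then $\phi(b/2)=\psi(b)/4$. If $J=1$, convexity gives $\psi(a+b/2)\le\frac12\psi(2a)+\frac12\psi(b)$, so $\phi(b/2)\le\frac12\psi(b)+\alpha a^2-\alpha ab$. Therefore

$$\Gamma\ge\frac\Delta2-\frac12(\hat{\mathbb E}-\mathbb E)\psi(b)-\hat{\mathbb E}[J\alpha a^2]+\frac12u^\mathsf Tr.\tag{9}$$

For an upper bound, we use

$$\phi(t)\ge\beta t-h+J(\beta a-\alpha a^2-2\alpha at).$$

For $J=0$, this is a tangent to $\phi$ at $b$. For $J=1$, it follows from $\psi(a+t)\ge\beta(a+t)-h$. Inserting it in $\Gamma$ and maximizing over $x$ gives

$$\begin{aligned}\Gamma&\le\hat{\mathbb E}h+\hat{\mathbb E}[J(\alpha a^2-\beta a)]+\frac{\|\mu u+e+r\|^2}{2\mu}\\&\le\Delta+(\hat{\mathbb E}-\mathbb E)h+\hat{\mathbb E}[J(\alpha a^2+|\beta a|)]+2\sqrt{\Delta Y}+Y.\end{aligned}\tag{10}$$

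By (8)–(10), on $\mathcal E_2$ we have $\Delta/2-Q\le\hat\Delta\le\Delta+Q$, where

$$\begin{aligned}Q:={}&|(\hat{\mathbb E}-\mathbb E)\psi(b)|+|(\hat{\mathbb E}-\mathbb E)h|+\hat{\mathbb E}[J(\alpha a^2+|\beta a|)]\\&+2\sqrt{\Delta Y}+Y+|g^\mathsf Tv_0|+|\xi_1^\mathsf TB\xi_2|.\end{aligned}$$

**Step 5: The error terms.** We bound moments over the three batches, restricted to $\mathcal E_1$, using (6) and (7).

- Both $\psi(b)$ and $h$ lie in $[0,|\beta|\|u\|]$. So each of the first two terms has second moment at most $\|u\|^2\mathbb E\beta^2/n\le8\Delta^2/L$.

- The conditional mean of $a^2$ is at most $1/(\mu n)$. So the third term has mean at most $4\Delta/L+4\Delta/\sqrt L$.

- Write $r=Gv_0$ with $G=\hat{\mathbb E}[2J\alpha zz^\mathsf T]\preceq B^{-1}$. The conditional mean of $\|r\|^2$ is at most $\operatorname{tr}(GBG)/n\le\operatorname{tr}G/n$. The mean of $\|e\|^2$ is at most $\mathbb E\beta^2/n$. So $Y$ has mean at most $12\Delta/L$.

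- Write $g=Au+\mathbb E[J\beta z]$ with $A=\mathbb E[2(1-J)\alpha zz^\mathsf T]+\mu I\preceq2B^{-1}$. Then $(Au)^\mathsf TB(Au)\le2u^\mathsf TAu\le4\Delta$, and $\|\mathbb E[J\beta z]\|\le4\Delta/\kappa$. So $g^\mathsf Tv_0$ has conditional second moment at most $g^\mathsf TBg/n\le8\Delta/n+32\Delta^2/L$.

- Let $\Sigma=\operatorname{Cov}\xi_1$, so that $\operatorname{tr}\Sigma\le1/n$. The last term has conditional second moment $\operatorname{tr}(B\Sigma B\Sigma)\le\operatorname{tr}(B\Sigma)/n\le1/(\mu n^2)\le1/(Ln)$.

We have $L,n\ge C$ and $\sqrt{\Delta/n}\le n^{-1/4}(\Delta+n^{-1/2})$. Hence the mean of $Q\mathbf 1_{\mathcal E_1}$ is $O(C^{-1/4})(\Delta+n^{-1/2})$. For large enough $C$, Markov's inequality and Step 1 show that $\mathcal E_1$, $\mathcal E_2$ and $Q\le(\Delta+n^{-1/2})/4$ hold together with probability at least $0.9$. ∎

### A.4. Proof of Theorem 2

Condition on a candidate $w$ that is tested in phase $j$. The parameters satisfy the hypotheses of Theorem 1. With $k=\lceil4\log(2j^3/\delta)\rceil$ repetitions, Hoeffding's inequality shows that more than half of the estimates obey its conclusion, except with probability $e^{-0.32k}\le\delta/(2j^3)$.

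Suppose $\operatorname{gap}(w)>\epsilon$. Apply Lemma 1(a) if $\kappa=\epsilon/16$, and Lemma 1(b) otherwise. Either gives $\Delta\ge\lambda\epsilon/(2\mu)=8\theta$. Every estimate that obeys Theorem 1 is then at least $2\theta-\theta/2>\theta$. So $w$ is accepted with probability at most $\delta/(2j^3)$. Phase $j$ has $j$ candidates, and $\sum_j\delta/(2j^2)\le\delta$. ∎

### A.5. Proofs of Theorem 3 and Proposition 1

Consider the candidate with the stated radius $R$. Since $\lambda R\le2$ (for small $\lambda$, in Proposition 1), the stochastic subgradients have norm at most $3$. The regret bound for constant-step projected subgradient descent (Zinkevich, 2003) and Jensen's inequality give expected gap at most $3R/\sqrt n$. So $\operatorname{gap}(w)\le30R/\sqrt n$ with probability at least $0.9$.

The threshold is

$$\theta=\frac1{16}\min\Big\{\kappa\epsilon,\ \frac{\kappa^2n}{CN\log n}\Big\}.\tag{11}$$

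If $\theta\ge2/\sqrt n$ and $\Delta\le\theta/4$, every estimate that obeys Theorem 1 is at most $\theta$. The candidate is then accepted with probability at least $0.9$.

For the logistic loss, Lemma 2 shows that both conditions hold with probability at least $0.9$ once $120R/\sqrt n\le\theta$. This inequality also ensures that radius $R$ is tried. By (11), it holds for all $n\ge n_0$, where $n_0$ has the order stated in Theorem 3.

For the hinge loss, take $t=\lambda^{1/5}$ in Lemma 2, which is allowed for small $\lambda$. For $n\ge\lambda^{-4/5}$, it gives $\Delta\le\kappa(\rho+30R)\lambda^{1/5}$ with probability at least $0.9$. By (11), both conditions then hold for all $n\ge n_0$, where $n_0=O(\lambda^{-4/5}\log(1/\lambda))$.

In either case, each phase with $2^j\ge n_0$ ends the run with probability at least $0.8$, given that it is reached. Phase $j$ draws $O(j2^j\log(j/\delta))$ examples. Summing over the phases gives cost $\tilde O(n_0)$. ∎

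### A.6. Proof of Theorem 4

Theorem 1 of Chan et al. (2014) includes the following lower bound. Given samples from distributions $p,q$ on $d$ points, distinguishing $p=q$ from $\|p-q\|_1\ge\gamma$ with success probability $2/3$ requires $\Omega(d^{2/3}\gamma^{-4/3})$ samples. Take $d=\lfloor1/(4\lambda)\rfloor$ and $\gamma=\sqrt{32\epsilon}$, so that this bound is $\Omega(N^{2/3})$.

Let $z=e_i$ with probability $p_i/2$ and $z=-e_i$ with probability $q_i/2$, where the $e_i$ are the standard basis vectors. Define $T(w):=\mathbb E\tanh(w^\mathsf Tz/2)$. If $p=q$, symmetry gives $w^*=0$ and $T(w)=0$ for all $w$.

Suppose instead that $\|p-q\|_1\ge\gamma$. Evaluating $\ell(m)\le\log2-m/2+m^2/8$ at $w=\frac\gamma2\operatorname{sgn}(p-q)$ gives

$$f(w^*)\le\log2-\frac{\gamma^2}8+\frac{\gamma^2}{32}+\frac{\lambda d\gamma^2}8\le\log2-2\epsilon.$$

Since $\log2-\ell(m)=\log(1+\tanh(m/2))\le\tanh(m/2)$, every $w$ with $\operatorname{gap}(w)\le\epsilon$ has $T(w)\ge\epsilon$.

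Now suppose a sound solver has cost at most $n$ whenever $w^*=0$. Run it on at most $10n$ examples. If it returns $w$, use $O(\epsilon^{-2})$ fresh examples to estimate $T(w)$ with error below $\epsilon/2$, with probability $0.9$. Answer "$p=q$" exactly when the solver returns and the estimate is below $\epsilon/2$.

This test errs with probability at most $0.2$ in either case. Therefore $10n+O(\epsilon^{-2})=\Omega(N^{2/3})$. Since $\lambda\le c\epsilon^2$ implies $\epsilon^{-2}\le c^{2/3}N^{2/3}$, the result follows for small enough $c$. ∎

### A.7. Proof of Theorem 5

We first construct moment-matching variables of the kind used by Wu & Yang (2019).

**Lemma 3.** *For every integer $k\ge1$, there are random variables $U\in[1,16k^2]$ and $U'\in[0,16k^2]$ whose first $2k$ moments agree, with $\mathbb EU\le500$ and $\Pr[U'=0]\ge1/500$.*

*Proof.* For $-4k<i\le4k$, let

$$t_i=\frac{i\pi}{8k},\qquad x_i=16k^2\sin^2t_i,\qquad\omega_i=\Big(\frac{\sin kt_i}{k\sin t_i}\Big)^4,$$

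with $\omega_0=1$. For $0\le r\le2k$, the quantity $\omega_ix_i^r$ is a trigonometric polynomial in $2t_i$ of degree at most $2(k-1)+r<4k$. Hence $\sum_i(-1)^i\omega_ix_i^r=0$.

For $i\ne0$, we have $x_i\ge i^2$ and $\omega_i\le256/x_i^2$. Thus

$$\sum_{i\ne0}\omega_i\le\sum_i\omega_ix_i\le\frac{256\pi^2}3<843.$$

The odd and even indices therefore carry the same total weight $W\in[1,422]$. Let $U$ take the value $x_i$ with probability $\omega_i/W$ for odd $i$, and define $U'$ likewise using even $i$. ∎

**The instances.** Let $Z_0=50003$, $d=\lfloor N/(40000Z_0^2)\rfloor$, $k=\lceil\log d\rceil$ and $n=\lfloor d/(100k)\rfloor$. For small enough $c$, both $d$ and $n$ are large, $\lambda d\ge1$, and $2\lambda Z_0\le1$.

Given $U_1,\dots,U_d\ge0$, place the following weights on points of $\mathbb R^{d+1}$:

| Point | Weight |
|---|---|
| $z_0=e_0/2$ | $2$ |
| $z_j=(e_0-e_j)/2$, for $1\le j\le d$ | $U_j/d$ |
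| $z_\star=-\frac1d\sum_{j=1}^dz_j$ | $1$ |

Normalize by the total weight $Z=3+\frac1d\sum_jU_j$. In the *first experiment*, the $U_j$ are independent copies of $U$. In the *second*, they are independent copies of $U'$. In both, $Z\le Z_0$ with probability at least $0.99$, by Markov's inequality.

A vector $w$ is optimal exactly when

$$\lambda Zw=2\alpha_0z_0+\frac1d\sum_jU_j\alpha_jz_j+\alpha_\star z_\star\tag{12}$$

for some coefficients in $[0,1]$ that equal $1$ at margins below $1$ and $0$ at margins above $1$.

**The first experiment.** Let $w^\circ=2e_0$. Its margin is $-1$ on $z_\star$ and $1$ on every other point. If $Z\le Z_0$, then (12) holds with $\alpha_\star=1$, $\alpha_j=1/U_j$ and $\alpha_0=2\lambda Z$. So $w^*=w^\circ$.

**The second experiment.** We claim that $w^{*\mathsf T}z_\star<1$. Coordinate $j\ge1$ of (12) gives $w_j^*\le1/(2\lambda dZ)\le1$. If the claim failed, we would therefore have $w_0^*\le-1$, and so $\alpha_0=1$. Coordinate $0$ of (12) would then give $\lambda Zw_0^*\ge1/2$, a contradiction.

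Thus $\alpha_\star=1$, and $w_j^*=1/(2\lambda dZ)$ whenever $U_j=0$. For large $d$, with probability at least $0.98$ there are at least $d/1000$ such indices and $Z\le Z_0$. In that case,

$$\|w^*-w^\circ\|^2\ge\frac1{4000\lambda^2dZ_0^2}>\frac{8\epsilon}\lambda.\tag{13}$$

**The experiments are indistinguishable.** Draw each point an independent Poisson number of times, with mean $n$ times its weight, and shuffle the result. Given the $U_j$, this is an i.i.d. sample of independent Poisson length. The length is below $n$ with probability at most $3/(4n)$, because $Z\ge3$.

The counts of $z_0$ and $z_\star$ have the same law in both experiments. The counts of the $z_j$ are independent Poisson mixtures. Their rates lie in $[0,\Lambda]$, where $\Lambda=16k^2n/d\le k/(2e)$, and the first $2k$ moments of the rates agree. Expanding $e^{-x}x^l/l!$ in powers of $x$ and summing over $l$ bounds the total variation distance for one count by

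$$\sum_{r>2k}\frac{(2\Lambda)^r}{r!}\le\sum_{r>2k}\Big(\frac{2e\Lambda}r\Big)^r\le4^{-k}.$$

The laws of the first $n$ examples in the two experiments therefore differ by at most $d4^{-k}+3/(2n)$ in total variation. This is below $0.1$ for large $d$.

**Conclusion.** Suppose a sound solver has cost at most $n/10$ whenever $\|w^*\|=2$. Let $\mathcal A$ be the event that it stops within $n$ examples and returns a $w$ with $\|w-w^\circ\|\le\sqrt{2\epsilon/\lambda}$. By strong convexity, every $\epsilon$-accurate vector lies within $\sqrt{2\epsilon/\lambda}$ of $w^*$.

In the first experiment, $\Pr[\mathcal A]\ge1-0.01-0.1-\delta\ge0.79$. In the second, (13) gives $\Pr[\mathcal A]\le0.02+\delta\le0.12$. This contradicts the total variation bound. Since $n=\Omega(N/\log N)$, the theorem follows. ∎
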